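# The Block Hierarchy of the Bipartite Implication Polytope: Hardness at Every Fixed Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burlacu, Gemander and Kuen described the bipartite implication polytope of an $\alpha\times\beta$ relation matrix by $n$-block inequalities and separated this class in polynomial time. They also introduced the rank-$m$ closure, which keeps only the inequalities with at most $m$ blocks. We determine the complexity of deciding whether this smaller system suffices.

The problem is coNP-complete for $m=1$ and $\Pi_2^p$-complete for every fixed $m\ge2$. For polytopes of maximal dimension, it is coNP-complete for every fixed $m$. For fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish matrices for which one block suffices from matrices that need at least $2^{(\alpha+\beta)^{1-\varepsilon}}$ blocks. Furthermore, separation over the rank-$m$ closure is NP-hard for every fixed $m$. Together with a recent bound for stable set polytopes, the same reduction shows that this closure can have exponential extension complexity, although the polytope itself has only $\alpha\beta$ vertices.

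**Keywords:** Bipartite Implication Polytope, Block Inequalities, Convex Hull, Polynomial Hierarchy, Extension Complexity

**MSC Codes:** 90C09, 90C57, 90C60, 68Q17

## 1 Introduction

The bipartite implication polytope

$$BIP(M):=\operatorname{conv}\{(e_i,e_j,e_{M_{ij}}) : i\in[\alpha],\ j\in[\beta]\}$$

of a matrix $M\in[\gamma]^{\alpha\times\beta}$ was introduced by Burlacu, Gemander and Kuen [4]. It models two discrete choices that together determine a third. They show that it is described by bounds, multiple-choice equations and $n$-block inequalities with $n$ up to some number $\bar n$ [4, Theorem 6].

The natural way to sharpen this theorem is to say when $\bar n$ can be taken small. Most cuts in the experiments of [4] have one block, and the authors recommend separating only these in most applications. In their timetabling matrices, the cells holding any one entry form a union of at most two blocks. We call this *two-block structure*. It does not guarantee that 1-block inequalities suffice [4, Example 3].

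This leaves two questions. Can we recognize the matrices for which few blocks suffice? Is the system with few blocks as tractable as the full one? We show that, in the worst case and unless P = NP, both answers are negative.

**Related Literature** Recognizing integral polyhedra is coNP-complete [15], and so is recognizing ideal clutters [6]. An oracle model for the latter problem is studied in [1]. The 1-block inequalities are the transversal inequalities of a tripartite 3-uniform clutter, and ideal multipartite clutters are studied in [2]. These results do not settle our problem. Idealness concerns the dominant of the polytope, and our clutters must have exactly one member through every pair of a row and a column.

Hardness of an intermediate closure is known for Chvátal–Gomory cuts [7], even when the integer hull is empty [5]. The case $m=1$ of our separation result is close to the known hardness of vertex cover in tripartite hypergraphs, see [12].

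We borrow several ideas. Section 4.1 uses the reduction from satisfiability to paths with forbidden pairs [9]. Forcing large coefficients by a linear recurrence is standard, see e.g. [3]. Section 4.2 encodes an existential quantifier by the choice of a lattice vector, as is done for the covering radius problem in [13].

**Contribution** We give a criterion for the rank-$m$ closure to equal $BIP(M)$ and use it to classify this decision problem for every fixed $m$.

| | $m=1$ | fixed $m\ge2$ |
|---|---|---|
| all matrices | coNP-complete | $\Pi_2^p$-complete |
| $\dim BIP(M)=\alpha+\beta+\gamma-3$ | coNP-complete | coNP-complete |

The second level of the polynomial hierarchy thus enters through the additional equations observed in [4, Section 2]. The least admissible $\bar n$ always lies between $1$ and $2^{\alpha+\beta+2}$. We show that, for fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the value $1$ from values of at least $2^{(\alpha+\beta)^{1-\varepsilon}}$. All of these hardness results hold for matrices with two-block structure.

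For general matrices, we also prove that every fixed closure is NP-hard to separate and inherits the extension complexity lower bounds of stable set polytopes.

**Structure of the Paper** Section 2 fixes the notation. Section 3 derives the criterion and the upper bounds on the complexity, and Section 4 proves the matching lower bounds. Section 5 treats separation and extended formulations.

## 2 Problem Definition

We call the entries of $M$ *symbols* and assume that every $l\in[\gamma]$ occurs. Let $\Delta$ be the set of nonnegative $(x,y,z)\in\mathbb R^{\alpha+\beta+\gamma}$ with $\sum_i x_i=\sum_j y_j=\sum_l z_l=1$. In coefficient form [4, (4) and (8)], an *$n$-block inequality* is

$$a'x+b'y\le c'z+n,\qquad c'_l=\max_{(i,j):\,M_{ij}=l}\max\{0,\,a'_i+b'_j-n\},\tag{1}$$

where $a'$ and $b'$ are nonnegative integer vectors, each with largest entry $n$. The *rank-$m$ closure* $P^{(m)}(M)$ consists of the points of $\Delta$ that satisfy all inequalities (1) with $n\le m$.

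Let $\rho(M)$ be the least $m\ge1$ with $P^{(m)}(M)=BIP(M)$. The problem $\mathrm{EXACT}_m$ asks whether a given matrix has $\rho(M)\le m$. We say that $M$ has *maximal dimension* if $\dim BIP(M)=\alpha+\beta+\gamma-3$.

On $\Delta$, every linear inequality can be written as

$$ax+by\ge cz.\tag{2}$$

It is valid for $BIP(M)$ iff $a_i+b_j\ge c_{M_{ij}}$ for every cell $(i,j)$. The *spread* of a vector is its largest entry minus its smallest entry.

**Lemma 1.** *$P^{(m)}(M)$ is the set of points of $\Delta$ that satisfy all valid integral inequalities (2) in which $c$ has spread at most $m$.*

*Proof.* Inequality (1) has the form (2) with $(a,b,c)=(-a',-b',-c'-n\mathbf 1)$, and $0\le c'_l\le n$ for all $l$.

Conversely, let (2) be as in the statement. Using the multiple-choice equations, assume $\min a=\min b=0$. Validity gives $\min c\le0$, so $n:=\max c\le m$. If $n\le0$, the inequality holds on all of $\Delta$.

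Otherwise, consider (1) with $a'_i=\max\{0,n-a_i\}$ and $b'_j=\max\{0,n-b_j\}$. If $a'_i+b'_j>n$, both terms are positive, and $a'_i+b'_j-n=n-a_i-b_j$. Hence $c'_l\le n-c_l$ for all $l$. On $P^{(m)}(M)$ we obtain

$$2n-ax-by\le a'x+b'y\le c'z+n\le 2n-cz.\qquad\square$$

**Example 1.** Suppose that two rows and two columns of $M$, in some order, form the submatrix

$$\begin{pmatrix}l&p\\q&l\end{pmatrix}\quad\text{with } l,p,q \text{ distinct}.\tag{3}$$

Put weight $1/2$ on each of these rows and columns and on each of the symbols $l$ and $p$. The left-hand side of a 1-block inequality exceeds $1$ only if the block contains a full row or column of (3), and hence the symbol $l$. It exceeds $3/2$ only if the block contains all of (3). The point therefore lies in $P^{(1)}(M)$. It is not in $BIP(M)$, since there these values of $x$ and $y$ together with $z_q=0$ force $z_l=1$. Thus $\rho(M)\ge2$.

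## 3 Exactness of the Rank-m Closure

In this section, we express the condition $\rho(M)\le m$ in terms of row and column weights.

### 3.1 Characterization

For $u=(a,b)\in\mathbb R^{\alpha+\beta}$, define

$$\mu_l(u):=\min\{a_i+b_j: M_{ij}=l\},\qquad \sigma_{ij}(u):=a_i+b_j-\mu_{M_{ij}}(u)\ge0.$$

Let $I(u)$ denote the inequality $ax+by\ge\mu(u)z$. These inequalities describe $BIP(M)$ within $\Delta$. We call $u$ *$m$-small* if it is integral and $\mu(u)$ has spread at most $m$.

A cell is *tight* for $u$ if $\sigma_{ij}(u)=0$. Every symbol has a tight cell. Let $C(u)$ be the polyhedral cone of all $v$ such that every cell tight for $u$ is also tight for $v$. Let $W$ be the linear space of vectors for which all cells are tight.

**Observation 1.** The map $\mu$ is linear on $W$, and the elements of $W$ correspond to the valid equations $ax+by=cz$. Hence $M$ has maximal dimension iff every $(a,b)\in W$ has constant $a$ and constant $b$.

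**Lemma 2.** *The following statements are equivalent.*

(a) *$\rho(M)\le m$.*

(b) *Every $u$ is a nonnegative combination of $m$-small vectors in $C(u)$.*

(c) *$W$ is spanned by $m$-small vectors, and for every $u\notin W$ there is an $m$-small vector in $C(u)\setminus W$.*

*Proof.* Assume (a). The cone over $BIP(M)$ is then defined by the inequalities with at most $m$ blocks, written in the form (2), by nonnegativity, and by $\sum x_i=\sum y_j=\sum z_l$. Counting equations as pairs of inequalities, all of these are inequalities as in Lemma 1. By Farkas' lemma,

$$(u,\mu(u))=\sum_k\lambda_k(v^k,c^k)$$

for coefficient vectors $(v^k,c^k)$ of such inequalities and multipliers $\lambda_k>0$. At a cell tight for $u$, their slacks are nonnegative and have weighted sum zero, so they all vanish. Since every symbol has such a cell, $c^k=\mu(v^k)$ and $v^k\in C(u)$. This proves (b).

Statement (b) implies (c), because $C(u)=W$ for $u\in W$.

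Assume (c). We show that $I(u)$ holds on $P^{(m)}(M)$ by induction on the number of cells that are not tight for $u$. If $v\in W$ is $m$-small, so is $-v$. The case $u\in W$ therefore follows from Lemma 1 and Observation 1.

For $u\notin W$ and any $v\in C(u)\setminus W$, there is a largest $\lambda>0$ with $\sigma(u)-\lambda\sigma(v)\ge0$. This difference vanishes on all cells tight for $u$ and on at least one more. Consequently,

$$\mu(u-\lambda v)=\mu(u)-\lambda\mu(v),\tag{4}$$

and the tight cells of $u-\lambda v$ properly include those of $u$. Choose $v$ to be $m$-small. By (4), $I(u)$ is the sum of $I(u-\lambda v)$ and $\lambda I(v)$. The first holds by induction and the second by Lemma 1. □

**Remark 1.** The cone $C(u)$ is defined by integral inequalities whose coefficient vectors have Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, it has integral generators with entries of absolute value at most $2^{\alpha+\beta}$. Hence $\rho(M)\le2^{\alpha+\beta+2}$.

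### 3.2 Certificates

**Lemma 3.** *For fixed $m$, the problem $\mathrm{EXACT}_m$ is in $\Pi_2^p$. It is in coNP if $m=1$, and also if it is restricted to matrices of maximal dimension.*

*Proof.* The vertices of $P^{(m)}(M)$ have polynomial encoding length, and membership in $BIP(M)$ can be tested by linear programming. Thus $\rho(M)\le m$ iff every point of $\Delta\setminus BIP(M)$ of that encoding length violates some inequality (1) with $n\le m$. This is a $\Pi_2^p$ statement.

Join two rows if some symbol occurs in both, and call the connected components *classes*. Do the same for the columns. Each symbol lies in the product of one row class and one column class. The indicator vectors of the classes are therefore 1-small and lie in $W$. Suppose for the moment that

$$W\text{ is spanned by the indicator vectors of the classes.}\tag{5}$$

Call $u\notin W$ *extreme* if $C(u)$ spans $\mathbb Ru+W$. This can be tested by Gaussian elimination. Indeed, the span of $C(u)$ is defined by requiring equal sums on the tight cells of each symbol, since small perturbations of $u$ within that space stay in $C(u)$. Call $u$ *reduced* if it is integral, its entries have greatest common divisor $1$, and its minimum on each class is $0$. We claim that $\rho(M)>m$ iff some reduced extreme vector $u$ has $\max_l\mu_l(u)>m$.

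Let $\rho(M)>m$. By Lemma 2(c), there is some $u\notin W$ such that $C(u)\setminus W$ contains no $m$-small vector. Choose it with as many tight cells as possible. For $v\in C(u)\setminus W$, the vector $u-\lambda v$ in (4) has more tight cells and satisfies $C(u-\lambda v)\subseteq C(u)$. By the choice of $u$, it lies in $W$. Thus $u$ is extreme. Adding an element of $W$ and scaling by a positive number makes it reduced, with polynomial encoding length by Cramer's rule. Now $\mu(u)\ge0$ and $u$ is not $m$-small, so $\max_l\mu_l(u)>m$.

Conversely, let $u$ be reduced and extreme with $\mu_l(u)>m$. An integral $v\in C(u)\setminus W$ has the form $\lambda u+w$ with $\lambda\ne0$ and $w\in W$. Since $u$ has a zero in every class, $w$ is integral, and hence so is $\lambda$. The product of classes that contains $l$ also contains a symbol $l'$ with $\mu_{l'}(u)=0$. Evaluating $v$ on cells tight for $u$ gives

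$$|\mu_l(v)-\mu_{l'}(v)|=|\lambda|\,\mu_l(u)>m.$$

So Lemma 2(c) fails, which proves the claim. Under (5), negative instances therefore have short certificates.

By Observation 1, matrices of maximal dimension satisfy (5). For $m=1$, a submatrix (3) is itself a certificate, so it remains to prove (5) when there is none. Let $(a,b)\in W$ and $M_{ij}=M_{i'j'}=l$. Then $a_i+b_j=a_{i'}+b_{j'}$. Either one of $M_{ij'}$ and $M_{i'j}$ equals $l$, or these two symbols are equal. In both cases, the resulting second equation yields $a_i=a_{i'}$ and $b_j=b_{j'}$. Hence $(a,b)$ is constant on every class. □

## 4 Hard Relation Matrices

We now give two constructions that match Lemma 3.

### 4.1 One Block or Exponentially Many

Let $\varphi$ be a 3-CNF formula with $k\ge2$ clauses, and let $h\ge2$. We build a matrix $M(\varphi,h)$ in which a coefficient can be forced to double $h$ times if $\varphi$ is satisfiable. The main task is to show that otherwise every facet needs at most one block.

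**Wires** The rows come in *bundles* of two or three. A *port* is an ordered pair of distinct rows from one bundle. We first build a graph on ports, whose edges we call *links*. A *wire* between two given ports $\pi_0$ and $\pi_k$ is constructed as follows.

1. Take ports $\pi_1,\dots,\pi_{k-1}$ from $k-1$ new two-row bundles.
2. For every pair of occurrences of opposite literals in $\varphi$, take a new two-row bundle. Assign one of its two ports to each of the two occurrences.
3. For every occurrence of a literal in clause $j$, join $\pi_{j-1}$ to $\pi_j$ by a path of links through all ports assigned to that occurrence.

A path is *consistent* if it does not use both ports of any two-row bundle. A path from $\pi_0$ to $\pi_k$ in the wire selects one literal from each clause. Hence a consistent such path exists iff $\varphi$ is satisfiable.

Take three-row bundles $\{p_s,q_s,r_s\}$ for $s\in[h]$. Their ports $(q_s,p_s)$, $(r_s,q_s)$ and $(r_s,p_s)$ are called *terminals*. Place a wire between $(q_s,p_s)$ and $(r_s,q_s)$ for every $s$, and a wire between $(r_s,p_s)$ and $(q_{s+1},p_{s+1})$ for every $s<h$. The two ends of each link lie in different bundles.

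**The Matrix** Each link $e$ contributes a bundle of two columns $e^+$ and $e^-$, filled as follows.

- For each end $(p,q)$ of $e$, one new symbol occupies $(p,e^+)$, $(p,e^-)$ and $(q,e^+)$. Another new symbol occupies $(q,e^-)$.
- For each remaining row $i$, one new symbol occupies $(i,e^+)$ and $(i,e^-)$.

Finally, add a row $0$ and a column $0$, which belong to no bundle, and fill both with one new symbol $*$.

For $u=(a,b)$, define the *value* of a port $\pi=(p,q)$ as $u(\pi)=a_p-a_q$, and that of a link as $u(e)=b_{e^+}-b_{e^-}$. If $\pi$ is an end of $e$, the three cells with a common symbol have sums $a_p+b_{e^+}$ minus $0$, $u(e)$ and $u(\pi)$, respectively. The tight cells of the three-cell and two-cell symbols therefore correspond to the positions of the maximum in

$$(0,u(e),u(\pi))\qquad\text{and}\qquad(0,u(e)).\tag{6}$$

**Lemma 4.** *The matrix $M=M(\varphi,h)$ has maximal dimension, two-block structure and $O(hk^2)$ rows and columns. If $\varphi$ is satisfiable, then $\rho(M)\ge2^h$. Otherwise, $\rho(M)=1$.*

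*Proof.* The size and the two-block structure follow from the construction. If all cells with symbol $*$ are tight, then $a$ and $b$ are constant. Thus $M$ has maximal dimension, and $W$ is spanned by 1-small vectors.

*Satisfiable formulas.* Give the rows $p_s,q_s,r_s$ the weights $0,2^{s-1},2^s$. The two terminals of each wire then have the same positive value. Choose a consistent path through each wire, and give that value to all its inner ports and links. This is possible because they use distinct bundles. Setting all other weights to zero defines $u$.

By (6), every $v\in C(u)$ has constant value along each chosen path. This gives

$$v(r_h,p_h)=2^h\,v(q_1,p_1).$$

Since $u(q_1,p_1)>0$, Lemma 2(b) provides a $\rho(M)$-small $v\in C(u)$ with $v(q_1,p_1)\ge1$. Take a link of the wire between $(q_1,p_1)$ and $(r_1,q_1)$. In its columns, the rows $r_h$ and $p_h$ each hold a two-cell symbol. The entries of $\mu(v)$ for these symbols differ by $v(r_h,p_h)\ge2^h$. Hence $\rho(M)\ge2^h$.

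*Unsatisfiable formulas.* Given $u=(a,b)\notin W$, we construct a 1-small $v\in C(u)\setminus W$, as required by Lemma 2(c). Adding an element of $W$, assume $\min_{i\ne0}a_i=\min_{j\ne0}b_j=0$.

First let $(a_0,b_0)\ne(0,0)$. We take $v$ to be zero except on row $0$ and column $0$. Up to exchanging rows and columns, there are three possibilities.

| Condition on $u$ | Weights of $v$ on row 0 and column 0 | Cells not tight for $v$ |
|---|---|---|
| $a_0<0$ | $(-1,0)$ | $(i,0)$ with $i\ne0$ |
| $a_0>0=b_0$ | $(1,0)$ | all cells of row $0$ |
| $a_0>0,\ b_0>0$ | $(1,1)$ | $(0,0)$ |

In each case, the listed cells are not tight for $u$ either. Moreover, $|\mu_*(v)|\le1$ and all other entries of $\mu(v)$ vanish. So $v$ is as required.

Now let $a_0=b_0=0$, so that $u\ge0$ and $u\ne0$. Let $H$ be the graph whose nodes are the ports and links of positive value, where a link is adjacent to those of its ends that are present. Every path in $H$ is consistent, since the two ports of a two-row bundle have opposite values. A shortest path between distinct terminals in $H$ would cross a single wire from end to end. As $\varphi$ is unsatisfiable, each component of $H$ thus contains at most one terminal.

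We will find a nonzero 1-small 0/1-vector $v$ with the following properties:

1. The support of $v$ is contained in the support of $u$.
2. Every port or link $f$ has $v(f)\in\{0,\operatorname{sign}u(f)\}$.
3. The value of $v$ is constant on each component of $H$.

By the first property, $v\notin W$, and the cells with symbol $*$ that are tight for $u$ remain tight. The other two properties preserve the maximizing positions in (6). Indeed, if the maximum for $u$ is zero, then all entries for $v$ are nonpositive, and zero entries stay zero. If it is positive, then the positive entries receive a common nonnegative value, and the others receive nonpositive values. Hence $v\in C(u)$.

*Case 1: $u$ is constant on every bundle.* Take the indicator vector of a bundle on which $u$ is positive. All port and link values are zero, and all cell sums are $0$ or $1$.

*Case 2: $u(e)<0$ for some link $e$.* Take the indicator vector of the column $e^-$. The only nonzero value is $v(e)=-1$, and again all cell sums are $0$ or $1$.

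*Case 3: neither of the above holds.* Let $v'$ indicate the rows and columns at which $u$ exceeds its minimum on the respective bundle. Then $v'$ has the first two properties, and $v'(f)=\operatorname{sign}u(f)$ for all links and all ports of two-row bundles.

For every terminal $\pi$ with $u(\pi)>0$ and $v'(\pi)=0$, set $v'$ to zero on the bundles of all other nodes in the component of $\pi$ in $H$. Call the result $v$. None of these nodes is a terminal, and each of their bundles supplies only one node of $H$. The affected components therefore have value $0$ throughout, and all others have value $1$. So $v$ has all three properties.

If $v'$ is nonzero on a three-row bundle, so is $v$. Otherwise, no terminal has positive value, and $v=v'\ne0$. Finally, $v$ vanishes on all columns $e^-$, because $u(e)\ge0$. Every symbol occurs in one of these columns, so $0\le\mu_l(v)\le1$ for all $l$. Thus $v$ is 1-small. □

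### 4.2 Two or More Blocks

For $m\ge2$, the submatrix (3) no longer rules out exactness, and (5) may fail. A facet then has many representations, and finding one with few blocks can encode an existential quantifier.

We reduce from the $\Pi_2^p$-complete problem of deciding a sentence $\Phi=\forall\mathcal A\,\exists\mathcal E\ \varphi$, where $\mathcal A$ and $\mathcal E$ are sets of Boolean variables and $\varphi$ is in 3-CNF [16]. After adding dummy variables, we may assume that $\mathcal A\ne\emptyset$ and that every clause contains three distinct variables.

**Tracks** The matrix $M_m(\Phi)$ has one column for each variable and three further columns $T$, $F$ and $o$. We encode a truth assignment as a 0/1-vector $b$ on the columns with $b_T=1$ and $b_F=b_o=0$.

A *step* is an ordered pair $(j,j')$ of columns, and its *increment* is $b_j-b_{j'}$. For a variable $\xi$, put

$$\operatorname{up}(\xi)=(T,\xi),\quad \operatorname{up}(\neg\xi)=(\xi,F),\quad \operatorname{down}(\xi)=(F,\xi),\quad \operatorname{down}(\neg\xi)=(\xi,T).$$

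If a literal $\ell$ has truth value $\tau\in\{0,1\}$, then $\operatorname{up}(\ell)$ has increment $1-\tau$ and $\operatorname{down}(\ell)$ has increment $-\tau$.

A *track* is a sequence of steps. We use one *reference track* with $m-1$ steps $(T,F)$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, we use a track with $m-2$ steps $(T,F)$, followed by

$$\operatorname{up}(\ell_1),\quad\operatorname{down}(\ell_2),\quad\operatorname{up}(\ell_3).$$

In every track, we then insert the step $(o,o)$ between any two consecutive steps.

**Observation 2.** Under a truth assignment, the partial sums of the increments of a clause track, including the empty sum, have spread at most $m-1$ if the clause is satisfied, and spread $m$ otherwise.

Indeed, the three literal steps have increments $(1,0,1)$ exactly when the clause is violated. In every other case, their nonzero increments alternate in sign, so they add at most $1$ to the spread.

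**The Matrix** A track with $r$ steps receives its own rows $i_0,\dots,i_r$. If its $s$-th step is $(j,j')$, a new symbol occupies the cells $(i_{s-1},j)$ and $(i_s,j')$. The steps $(o,o)$ ensure that no cell is used twice. We call

$$a_{i_s}-a_{i_{s-1}}-(b_j-b_{j'})$$

the *defect* of this step.

For each $\xi\in\mathcal A$, add two rows, each regarded as a track without steps. In the first, a new symbol occupies the columns $\xi$ and $F$. In the second, a new symbol occupies the columns $\xi$ and $T$. Every remaining cell receives a symbol of its own. No symbol occurs more than twice, so the matrix has two-block structure.

**Lemma 5.** *For $m\ge2$, we have $\rho(M_m(\Phi))\le m$ iff $\Phi$ is true.*

*Proof.* The tight cells are determined by the signs of the following linear forms:

$$\text{all defects},\qquad b_\xi-b_F\quad\text{and}\quad b_\xi-b_T\quad(\xi\in\mathcal A).\tag{7}$$

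We have $v\in C(u)$ iff each of these forms vanishes at $v$ or has the same sign at $v$ as at $u$. In particular, $C(-u)=-C(u)$, and $W$ is the common kernel of the forms.

For an integral column vector $b$, let $\widehat b=(a,b)$ be the unique vector with all defects zero for which $a$ has minimum $0$ on each track. The spread of $\mu(\pm\widehat b)$ is at most the spread of $a$ plus the spread of $b$. We use three families of $m$-small vectors.

- The indicator vector of a final segment $i_s,\dots,i_r$ of a track is 1-small, and so is its negative.
- If $j$ is a variable or $j=o$, then $\pm\widehat{e_j}$ is 2-small. Indeed, each track has at most one nonzero increment, which equals $\pm1$.
- If $b$ encodes a satisfying assignment, then $\pm\widehat b$ is $m$-small by Observation 2.

*True sentences.* We verify Lemma 2(c). The space $W$ is spanned by the indicator vectors of the tracks, the indicator vector of the set of all columns, and the vectors $\widehat{e_j}$ for $j\in\mathcal E\cup\{o\}$. All of these are 2-small.

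Let $u=(a,b)\notin W$. If the $s$-th step of some track has nonzero defect, take the indicator vector of $i_s,\dots,i_r$, multiplied by the sign of that defect. All other forms in (7) vanish on it.

If all defects vanish and $b_T=b_F$, then $b_\xi\ne b_F$ for some $\xi\in\mathcal A$. Take $\widehat{e_\xi}$, multiplied by the sign of $b_\xi-b_F$.

In the remaining case, we may assume $b_T>b_F$ by symmetry under negation. Set $\xi\in\mathcal A$ to true iff $b_\xi\ge b_T$, extend this to a satisfying assignment $b'$, and take $\widehat{b'}$. For a true $\xi$, its only nonzero form is $b'_\xi-b'_F=1$, and $b_\xi>b_F$. For a false $\xi$, its only nonzero form is $b'_\xi-b'_T=-1$, and $b_\xi<b_T$.

In each case, we have found an $m$-small vector in $C(u)\setminus W$.

*False sentences.* Fix an assignment of $\mathcal A$ that has no satisfying extension. Let $b$ encode an arbitrary extension of it, and suppose that $\rho(M_m(\Phi))\le m$. By Lemma 2(b), there is an $m$-small $v=(a',b')\in C(\widehat b)$ with $b'_T-b'_F\ge1$. All defects of $v$ vanish. For $\xi\in\mathcal A$, the entry $b'_\xi$ equals $b'_T$ or $b'_F$ according to the fixed assignment.

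All cells in the rows of the reference track and the clause tracks are tight for $v$. For each of these tracks, it follows that

$$(\text{spread of }a'\text{ on the track})+(\text{spread of }b')\le m.\tag{8}$$

On the reference track, the first term is at least $m-1$. Hence $b'$ has spread $1$ and takes only the values $b'_F$ and $b'_T=b'_F+1$. It thus defines an extension of the fixed assignment. This extension violates some clause, and $a'$ has spread $m$ on the track of that clause. This contradicts (8). □

**Theorem 6.** *The following statements hold, also when the input is required to have two-block structure.*

(i) *$\mathrm{EXACT}_1$ is coNP-complete.*

(ii) *$\mathrm{EXACT}_m$ is $\Pi_2^p$-complete for every fixed $m\ge2$.*

(iii) *On matrices of maximal dimension, $\mathrm{EXACT}_m$ is coNP-complete for every fixed $m\ge1$.*

(iv) *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\rho(M)=1$ from $\rho(M)\ge2^{(\alpha+\beta)^{1-\varepsilon}}$, even on matrices of maximal dimension.*

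*Proof.* Lemma 3 gives membership in the stated classes. Lemma 5 gives hardness in (ii), and Lemma 4 with $2^h>m$ gives hardness in (i) and (iii).

For (iv), let $K$ be an integer constant such that $\alpha+\beta\le Khk^2$ in Lemma 4. Choose $h=(Kk^2)^{\lceil1/\varepsilon\rceil}$. The matrix has polynomial size, and $(\alpha+\beta)^{1-\varepsilon}\le h^{(1+\varepsilon)(1-\varepsilon)}\le h$. □

## 5 Separation and Extended Formulations

In [4, Section 4.2], general block inequalities are separated by a linear program, and 1-block inequalities by a binary program. We now show that the restricted problem is indeed harder, for every fixed number of blocks.

Let $G=(V,E)$ be a simple graph with $\nu$ vertices and at least one edge, and put $k=\lfloor\log_2m\rfloor$. We index the rows, the columns and the symbols by the same set $\{0\}\cup V\cup\{t_0,\dots,t_k\}$. Define

$$M_{0i}=M_{i0}=i\ \text{ for all } i,\qquad M_{t_st_s}=t_{s+1}\ \text{ for } s<k,\qquad M_{ij}=t_0\ \text{ for }\{i,j\}\in E.$$

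All other cells receive the symbol $0$.

Mark the cells of row $0$, the cells of column $0$, and the cells $(t_s,t_s)$ with $s<k$. Let $R$ be the number of marked cells, and let $\bar p$ be the sum of the corresponding vertices of $BIP(M)$. For $w\in[0,1]^V$, put

$$p(w):=\frac1R\left(\bar p+\frac{(0,0,\zeta(w))}{m(\nu+1)}\right),\qquad \zeta(w):=e_{t_0}-e_0-\sum_{i\in V}w_i(e_i-e_0).$$

Every symbol occurs in a marked cell. The entries of $\zeta(w)$ sum to zero and have absolute value at most $\nu+1$. Hence $p(w)\in\Delta$.

**Lemma 7.** *We have $p(w)\in P^{(m)}(M)$ iff $\sum_{i\in U}w_i\ge1$ for every vertex cover $U$ of $G$.*

*Proof.* Take an inequality $(a,b,c)$ as in Lemma 1, shifted so that $a_0=b_0=0$. Let $S\in\mathbb Z_{\ge0}$ be its total slack on the marked cells. It holds at $p(w)$ iff

$$S+\frac{\sum_{i\in V}w_i(c_i-c_0)-(c_{t_0}-c_0)}{m(\nu+1)}\ge0.\tag{9}$$

Assume that every vertex cover has weight at least $1$. The fraction in (9) has absolute value at most $1$, so we only need to consider $S=0$. Then $c_0=0$, $a=b=c$ and $c_{t_k}=2^kc_{t_0}$. As $m<2^{k+1}$, this forces $c_{t_0}\le1$.

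The diagonal cells give $c_i\ge0$ for $i\in V$, so (9) holds if $c_{t_0}\le0$. If $c_{t_0}=1$, then $c_i+c_j\ge1$ on every edge. The vertices with $c_i\ge1$ form a vertex cover, and (9) holds again.

Conversely, let $U$ be a vertex cover. Let $a=b=c$ have value $1$ on $U$, value $2^s$ at $t_s$, and value $0$ elsewhere. This inequality is valid, has $S=0$, and $c$ has spread $2^k\le m$. For it, (9) reads $\sum_{i\in U}w_i\ge1$. □

We write $\operatorname{xc}(P)$ for the least number of inequalities in a linear extended formulation of $P$, and $\mathrm{STAB}(G)$ for the stable set polytope of $G$.

**Theorem 8.**

(i) *For every fixed $m\ge1$, deciding whether a given rational point lies in $P^{(m)}(M)$ for a given $M$ is coNP-complete. Linear optimization over $P^{(m)}(M)$ is NP-hard under Turing reductions.*

(ii) *For every $m\ge1$ and every graph $G$ with $\nu$ vertices and at least one edge, there is a matrix with $\alpha=\beta=\gamma=\nu+\lfloor\log_2m\rfloor+2$ and*

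$$\operatorname{xc}(P^{(m)}(M))\ge\operatorname{xc}(\mathrm{STAB}(G))-4\nu-1.$$

*Proof.* A violated constraint certifies non-membership. For a positive integer $K$ and $w=\mathbf 1/K$, Lemma 7 shows that $p(w)\notin P^{(m)}(M)$ iff $G$ has a vertex cover with fewer than $K$ vertices. The equivalence of separation and optimization [11] completes (i).

For (ii), let $B=\{w\in[0,1]^V:p(w)\in P^{(m)}(M)\}$. Since $p$ is affine, $\operatorname{xc}(B)\le\operatorname{xc}(P^{(m)}(M))+2\nu$. By Lemma 7, $B+\mathbb R^V_{\ge0}$ is the blocking polyhedron of the vertex covers of $G$. Supersets of vertex covers are vertex covers, so the vertex cover polytope equals

$$\{s\in[0,1]^V:\ \min_{w\in B}sw\ge1\}.$$

As in [14], replace the minimization by its linear programming dual. This gives an extended formulation with at most $\operatorname{xc}(B)+2\nu+1$ inequalities. The map $s\mapsto\mathbf 1-s$ takes the vertex cover polytope to $\mathrm{STAB}(G)$. □

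For infinitely many $\nu$, there are graphs on $\nu$ vertices with $\operatorname{xc}(\mathrm{STAB}(G))=2^{\Omega(\nu/\log\nu)}$ [10]. The recent preprint [8, Theorem B.1] improves this to $2^{\Omega(\nu)}$, which yields the following consequence.

**Corollary 9.** *There is a constant $\kappa>0$ such that, for infinitely many $\nu$ and every $1\le m\le2^\nu$, some matrix with $\alpha=\beta=\gamma\le2\nu+2$ satisfies $\operatorname{xc}(P^{(m)}(M))\ge2^{\kappa\nu}$.*

For fixed $m$, this is optimal up to the constant in the exponent, since there are at most $m(m+1)^{\alpha+\beta}$ inequalities (1) with $n\le m$. In contrast, $\operatorname{xc}(BIP(M))\le\alpha\beta$ for every $M$.

## 6 Conclusion

We have determined the complexity of deciding whether the description in [4] can be restricted to a fixed number of blocks. Unless NP = coNP, there are no short certificates for all matrices that allow such a restriction, even under two-block structure. The restriction also turns a polynomial separation problem into an NP-hard one.

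These are worst-case results, and they are compatible with the good performance of 1-block cuts reported in [4]. Our constructions use an unbounded number of symbols and do not come from the delay recursion of the timetabling model. We leave open the complexity of $\mathrm{EXACT}_m$ for a fixed number of symbols and for the timetabling matrices themselves.
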